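\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}

\title{A short proof of fast rates\\ in robust empirical risk minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mathieu and Minsker showed that minimizing a hybrid of Catoni's estimator and the median-of-means estimator of the risk gives fast rates for the excess risk, even when the losses are heavy-tailed and the sample contains outliers. Their proof rests on a Bahadur-type expansion and a uniform analysis of its remainder. We give a short proof that does not expand the estimator. It evaluates the estimating equation of every candidate at one random point, the root of the equation of the best function in the class, and then uses monotonicity. The argument covers both the disjoint-block and the permutation-invariant estimator. It also gives slightly more: with four moments, the remainder $N^{-3/4}$ improves to $N^{-4/5}$.
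\end{abstract}

\section{Introduction}

Empirical risk minimization relies on sample averages, and so it inherits their sensitivity to heavy tails and corrupted data. A natural remedy is to minimize a robust estimator of the risk. The price is linearity: the difference of two robust estimates is no longer an estimate of the same kind, whereas the classical proofs of rates faster than $N^{-1/2}$ work with exactly such differences. Mathieu and Minsker \cite{MM} overcame this obstacle for a family of M-estimators. The purpose of this paper is to give a simpler proof of their main theorem.

Let $X,X_1,\ldots,X_N$ be i.i.d. with law $P$ on a measurable space $S$. Let $\F$ be a class of real measurable functions on $S$, and let $\ell:\mathbb R\to\mathbb R_+$ be a loss. The risk $\cL(f):=\E\,\ell(f(X))$ is assumed to attain its minimum over $\F$ at $f_*$, and $\cE(f):=\cL(f)-\cL(f_*)$ is the excess risk. We observe $X_1',\ldots,X_N'$, obtained from $X_1,\ldots,X_N$ by an adversary who inspects the sample and changes at most $\cO$ entries.\footnote{This contains the setting of the proofs in \cite{MM}, where at most $\cO$ of the $N$ positions hold outliers and the others hold i.i.d. data: imagine fresh copies of $X$ in the positions of the outliers.}

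\subsection{Organization of the paper.}

Section \ref{sec:est} defines the estimators, and Section \ref{sec:overview} describes the result and its relation to earlier work. Precise statements are in Section \ref{sec:main} and the proofs are in Section \ref{sec:proofs}, except for two short lemmas proved in Appendix \ref{app:proofs}. Appendix \ref{app:conv} discusses two conventions of \cite{MM} and is not used in the proofs.

\subsection{Notation.}

The letter $C$ denotes absolute constants that may change from line to line, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable. We set
\[
Y_f:=\ell(f(X))-\cL(f),\qquad \sigma:=\sup_{f\in\F}\|Y_f\|_2,\qquad \mathfrak B:=\sigma^{-1}\sup_{f\in\F}\|Y_f\|_4\in[1,\infty],
\]
and assume $0<\sigma<\infty$. As usual, all processes are taken to be separable, and minimizers over $\F$ are assumed to exist.

\subsection{Robust mean estimators.}\label{sec:est}

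Fix $\Delta>0$ and integers $n,k$ with $N/2\le nk\le N$, and put $M_\Delta:=\Delta/\sigma$. Let $\cJ$ be either a fixed family of $k$ disjoint $n$-element subsets of $\{1,\ldots,N\}$ or the family of all $n$-element subsets. Its members are called blocks. For a Huber-type function $\rho$ (Assumption \ref{ass:rho} below), choose any
\[
\hL(f)\in\operatorname*{argmin}_{y\in\mathbb R}\sum_{J\in\cJ}\rho\bigg(\frac{\sqrt n}{\Delta}\Big(\frac1n\sum_{i\in J}\ell(f(X_i'))-y\Big)\bigg),
\qquad
\widehat f\in\operatorname*{argmin}_{f\in\F}\hL(f).
\]
The two choices of $\cJ$ give the estimators $\widehat f_N$ and $\widehat f_N^U$ of \cite{MM}. Everything below applies to both.

\subsection{Overview of the main results and comparison to existing proofs.}\label{sec:overview}

\begin{theorem}[Informal]\label{th:informal}
Suppose that Bernstein's condition holds and that $\sup_f\|Y_f\|_p<\infty$ for some $p\in[2,4]$. For suitable $k$ and $\Delta$, and for $s\ge1$ with $s+\cO\lesssim k$,
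\[
\cE(\widehat f)\le\bar\delta+C(\F,P,\rho)\bigg(\frac{s}{N^{p/(p+1)}}+\Big(\frac{\cO}{N}\Big)^{p/(p+1)}\bigg)
\]
with probability at least $1-3e^{-s}$.
\end{theorem}

Here $\bar\delta$ is the usual fixed point of the local complexity, defined in \eqref{eq:deltabar}. The main theorem of \cite{MM} is its Theorem 1.1, made precise in its Theorems 3.2 and 3.3; we use the numbering of the arXiv version of October 2019. It has exponent $2/3$ for $p=2$ and $3/4$ for $p=4$. Theorem \ref{th:main} below contains both precise versions.

We know of no proof other than the original one. The earlier works \cite{BJL,LLM,Mi18} give slow rates for the minimizers of related risk estimators, and \cite{Mi20} studies asymptotic normality in parametric models. Our argument compares with that of \cite{MM} as follows.
\begin{enumerate}
\item In \cite{MM}, the error $\hL(f)-\cL(f)$ is written as a score divided by a slope, plus a remainder. The scores, the slopes and the remainder are each controlled uniformly over neighborhoods of $f_*$. This takes eight lemmas (5.6--5.11, A.1 and A.2) on top of the uniform deviation theorem of \cite{Mi18}, which in turn uses a non-uniform Berry--Esseen bound. We have no remainder and no comparison of slopes, and we need neither of these two theorems.
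\item Locating an M-estimator through the sign of a monotone score goes back to Huber \cite{Hu}; see also \cite{Ca,Mi18,Ma}. The closest precedent is the argument of Brownlees, Joly and Lugosi \cite{BJL}, who compare the scores of $f$ and $f_*$ at a deterministic point. The score of $f_*$ at that point enters their bound and limits it to $N^{-1/2}$. We compare the scores at the random point where the score of $f_*$ vanishes.
\item The bias estimate, Lemma \ref{lem:flip}, uses interpolation and Lindeberg's method, as does Lemma 5.8 of \cite{MM}. The method allows any replacement with matching moments \cite{Ch}. We replace each summand by its negative and expand in one variable only. This shortens the calculation and removes a fourth-moment term.
\end{enumerate}
The other ingredients are standard. Counting good blocks through a Lipschitz substitute for an indicator comes from the median-of-means literature \cite{LM,LLM}. Normalization by the excess risk and peeling are as in \cite{BM,Ko,MM}. The passage to U-statistics is Hoeffding's \cite{Ho}, and is used in the same way in \cite{Mi18,MM}.

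\section{Theoretical guarantees for the excess risk.}\label{sec:main}

\subsection{Preliminaries.}

The requirements on $\rho$ are those of \cite{MM}.

\begin{assumption}\label{ass:rho}
The function $\rho$ is convex, even and of class $C^5$. Its derivative $\psi:=\rho'$ is the identity on $[-1,1]$ and is constant on $[2,\infty)$, and $z-\psi(z)$ is nondecreasing.
\end{assumption}

Thus $\psi$ is odd, $0\le\psi'\le1$, $|\psi|\le\psi(2)\le2$, and $K:=\max(1,\|\psi''\|_\infty,\|\psi'''\|_\infty,\|\psi''''\|_\infty)$ is finite. Let $\F(\delta):=\{f\in\F:\cE(f)\le\delta\}$ and
\[
\nu(\delta):=\sup_{f\in\F(\delta)}\|Y_f-Y_{f_*}\|_2,\qquad
\omega(\delta):=\E\sup_{f\in\F(\delta)}\bigg|\frac1{\sqrt N}\sum_{i=1}^N\big(\ell(f(X_i))-\ell(f_*(X_i))-\cE(f)\big)\bigg|.
\]

\begin{assumption}[Bernstein's condition]\label{ass:bern}
There are $D>0$ and $\delta_B\in(0,\infty]$ such that $\nu(\delta)\le D\max(\sqrt\delta,\delta/\sqrt{\delta_B})$ for all $\delta>0$.
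\end{assumption}

This is the condition of \cite{MM}, where $\nu$ has a majorant $\widetilde\nu$ with $\widetilde\nu(\delta)=D\sqrt\delta$ for $\delta\le\delta_B$ and $\widetilde\nu(\delta)/\delta$ decreasing. It also follows from the local inequality $\nu(\delta)\le D\sqrt\delta$, $\delta\le\delta_B$, alone. Indeed $\nu\le2\sigma$, so it suffices to replace $\delta_B$ by $\min(\delta_B,D^2\delta_B^2/(4\sigma^2))$, with $D$ unchanged.

As in \cite{MM}, fix $\gamma\in(0,1)$ and a nondecreasing majorant $\widetilde\omega$ of $\omega$ such that $\widetilde\omega(\delta)/\delta^\gamma$ is nonincreasing. For a sufficiently large constant $C_1=C_1(\rho,\gamma)$, set
\begin{equation}\label{eq:deltabar}
\bar\delta:=\min\Big\{\delta>0:\ \frac{C_1\,\widetilde\omega(\delta)}{\delta\sqrt N}\le\frac17\Big\}.
\end{equation}
Finally, the bias is measured by
\[
\beta:=\sqrt n\,\sup_{f\in\F}\Big\|q\Big(\frac{Y_f}{\Delta\sqrt n}\Big)\Big\|_2,\qquad\text{where } q(x):=\min(|x|,x^2).
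\]
Since $q(x)^2\le|x|^p$ for $2\le p\le4$,
\begin{equation}\label{eq:beta}
\frac{\beta^2}{n}\le\frac{\sup_f\E|Y_f|^p}{(\Delta\sqrt n)^p},
\qquad\text{and in particular}\qquad
\frac{\beta^2}{n}\le\min\Big(\frac1{M_\Delta^2n},\frac{\mathfrak B^4}{M_\Delta^4n^2}\Big).
\end{equation}

\subsection{Fast rates for the excess risk.}

Both theorems below assume that, for a sufficiently small absolute constant $c>0$,
\begin{equation}\label{eq:hyp}
M_\Delta\ge1,\qquad s\ge1,\qquad\beta\le c,\qquad\eps:=\frac{s+\cO}{k}\le c.
\end{equation}

\begin{theorem}\label{th:main}
There is a constant $C(\rho)$, depending only on $\rho$, with the following property. Let Assumptions \ref{ass:rho} and \ref{ass:bern} and condition \eqref{eq:hyp} hold, and suppose that $r_0:=C(\rho)D^2\big(\frac{\beta^2}{n}+\frac{s+\cO}{N}\big)$ is at most $\delta_B$. Then, with probability at least $1-3e^{-s}$,
\begin{equation}\label{eq:main}
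\cE(\widehat f)\le\bar\delta+C(\rho)\Big(\frac{D^2\beta^2}{n}+\big(D^2+\sigma\sqrt nM_\Delta\big)\frac{s+\cO}{N}\Big).
\end{equation}
In particular, on the same event,
\begin{align}
\cE(\widehat f)&\le\bar\delta+C(\rho)\bigg(D^2\Big(\frac1{M_\Delta^2n}+\frac{s+\cO}{N}\Big)+\sigma\sqrt nM_\Delta\Big(\frac1{M_\Delta^4n}+\frac{s+\cO}{N}\Big)\bigg),\label{eq:MM1}\\
\cE(\widehat f)&\le\bar\delta+C(\rho)\big(D^2+\sigma\sqrt nM_\Delta\big)\Big(\frac{\mathfrak B^6}{M_\Delta^4n^2}+\frac{s+\cO}{N}\Big).\label{eq:MM2}
\end{align}
\end{theorem}

\begin{remark}\mbox{}

\noindent\textbf{1.} Inequalities \eqref{eq:MM1} and \eqref{eq:MM2} are the conclusions of Theorems 3.2 and 3.3 of \cite{MM}. These are stated with probability $1-10e^{-s}$, so they say nothing for $s<1$. For $s\ge1$ their hypotheses imply \eqref{eq:hyp}, as we check in Section \ref{sec:deduce}. Their condition on the complexity of the whole class $\F$ is not needed.

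\noindent\textbf{2.} We have made two conventions of \cite{MM} explicit. The proof there applies $\widetilde\nu(\delta)\le D\sqrt\delta$ at the level of the bound, which is the proviso $r_0\le\delta_B$. It also absorbs into $C_1$ a factor $c(\gamma)$ that comes from its function $\widetilde U$. Appendix \ref{app:conv} shows that the proviso cannot simply be dropped, and explains how to avoid the dependence on $\gamma$ when $\delta_B=\infty$.

\noindent\textbf{3.} Theorem \ref{th:informal} follows from \eqref{eq:main} and \eqref{eq:beta} with $n=1$, $k=N$ and $M_\Delta=(N/(1+\cO))^{1/(p+1)}$. Since $\beta\le1/M_\Delta$, the hypotheses hold once $(s+\cO)/N$ is small enough.
\end{remark}

We deduce Theorem \ref{th:main} from a uniform comparison of estimated and true excess risks. For $r>0$, define
\begin{equation}\label{eq:theta}
\theta(r):=\sum_{m\ge0}\frac{\omega(2^mr)}{2^mr\sqrt N}
+\Big(\frac{\beta}{\sqrt n}+\sqrt{\frac{s+\cO}{N}}\Big)\sup_{\delta\ge r}\frac{\nu(\delta)}{\delta}
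+\frac{\Delta\sqrt n\,(s+\cO)}{rN}.
\end{equation}

\begin{theorem}\label{th:iso}
Let Assumption \ref{ass:rho} and condition \eqref{eq:hyp} hold, and let $\theta(r)\le c/K^2$. Then, with probability at least $1-3e^{-s}$,
\begin{equation}\label{eq:iso}
\big|\hL(f)-\hL(f_*)-\cE(f)\big|\le\tfrac12\max(\cE(f),r)\qquad\text{for all }f\in\F.
\end{equation}
\end{theorem}

\begin{remark}
Mathieu and Minsker go on to apply their main theorem twice to a different, two-step estimator \cite[Theorem 3.4]{MM}. We do not revisit that application. The localization it needs, namely $f_*\in\{f:\hL(f)-\hL(\widehat f)\le r\}\subseteq\F(2r)$, is immediate from \eqref{eq:iso}.
\end{remark}

\section{Proofs of the main results.}\label{sec:proofs}

We regard a symmetric function $h$ on $S^n$ as a random variable under $P^n$. Write $Qh$ for the average of $h((X_i')_{i\in J})$ over $J\in\cJ$. Write $P_kh$ for the average of $h$ over $k$ disjoint blocks of the uncorrupted sample; in the disjoint case these are the blocks of $\cJ$. Set
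\[
W_f(x_1,\ldots,x_n):=\frac1{\Delta\sqrt n}\sum_{i=1}^n\big(\ell(f(x_i))-\cL(f)\big),\qquad W_*:=W_{f_*},\qquad V_f:=W_f-W_*.
\]
These variables are centered, $\|W_f\|_2\le1$, and $\|V_f\|_2=\|Y_f-Y_{f_*}\|_2/\Delta$. The score and the rescaled error are
\[
\Psi_f(z):=Q\,\psi(W_f-z),\qquad z_f:=\frac{\sqrt n}{\Delta}\big(\hL(f)-\cL(f)\big).
\]
The function $\Psi_f$ is nonincreasing, and $\Psi_f(z_f)=0$ by the definition of $\hL(f)$. We abbreviate $\Psi_*:=\Psi_{f_*}$ and $z_*:=z_{f_*}$.

\subsection{Technical tools.}

The first two lemmas are the usual concentration and contraction inequalities.

\begin{lemma}\label{lem:conc}
Let $\mathcal H$ be a class of symmetric functions on $S^n$ with $|h|\le b$ and $\operatorname{Var}(h)\le v^2$. With probability at least $1-e^{-s}$,
\[
\sup_{h\in\mathcal H}|Qh-\E h|\le2\,\E\sup_{h\in\mathcal H}|P_kh-\E h|+v\sqrt{2\eps}+3b\eps.
\]
\end{lemma}

\begin{proof}
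Let $Z:=\frac k{2b}\sup_h|P_kh-\E h|$ and $w:=2\E Z+kv^2/(4b^2)$. Bousquet's form of Talagrand's inequality \cite[Theorem 12.5]{BLM} states that $\log\E e^{\lambda(Z-\E Z)}\le w(e^\lambda-\lambda-1)$ for $\lambda\ge0$. Chernoff's bound then gives, with probability at least $1-e^{-s}$,
\[
Z\le\E Z+\sqrt{2ws}+\frac s3\le2\E Z+\frac{v\sqrt{2ks}}{2b}+\frac{4s}3.
\]
The average of $h$ over all $n$-element subsets equals the average of $P_kh$ over all permutations of the sample. By Jensen's inequality, the corresponding supremum has a moment generating function no larger than that of $Z$ for $\lambda\ge0$, so it obeys the same bound. Finally, for either choice of $\cJ$, a fraction at most $\cO/k$ of the blocks contains a corrupted entry. Corruption therefore moves each average by at most $2b\,\cO/k$.
\end{proof}

\begin{lemma}\label{lem:contr}
Let $U$ be a symmetric function on $S^n$, let $\mathcal V$ be a class of centered symmetric functions, and let $\phi$ be $L$-Lipschitz. Then
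\[
\E\sup_{V\in\mathcal V}\big|(P_k-\E)\big(\phi(U+V)-\phi(U)\big)\big|\le8L\,\E\sup_{V\in\mathcal V}|P_kV|.
\]
\end{lemma}

\begin{proof}
Introducing random signs costs a factor $2$. Given the data, the maps $x\mapsto\phi(U+x)-\phi(U)$, one for each block, are $L$-Lipschitz and vanish at $0$, so the contraction inequality removes them at the cost of $2L$. Removing the signs costs another factor $2$, since $\mathcal V$ is centered. See \cite[Lemma 6.3 and Theorem 4.12]{LT}.
\end{proof}

The other two lemmas concern a single block and assume $M_\Delta\ge1$. They are proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:clt}
If $\beta$ is below a suitable absolute constant, then $\Pr(|W_f|\le3/4)\ge0.54$ and $|\E\psi(W_f)|\le1/64$ for all $f\in\F$.
\end{lemma}

\begin{lemma}\label{lem:flip}
For all $f\in\F$, $|\E\psi(W_f)-\E\psi(W_*)|\le5K\beta\|V_f\|_2$. Also $|\E\psi(W_*)|\le5K\beta$.
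\end{lemma}

\subsection{Proof of Theorem \ref{th:iso}.}

Put $\theta:=\theta(r)$, $d_f:=\max(\cE(f),r)$ and $t_f:=\sqrt n\,d_f/(2\Delta)$. Inequality \eqref{eq:iso} says that $|z_f-z_*|\le t_f$. By monotonicity, it suffices to prove that
\begin{equation}\label{eq:goal}
\Psi_f(z_*-t_f)>0>\Psi_f(z_*+t_f)\qquad\text{for all }f\in\F.
\end{equation}
We first translate the definition of $\theta$ into these units. Since $\|V_f\|_2\le\nu(d_f)/\Delta$ and $nk\ge N/2$,
\begin{equation}\label{eq:units}
(\beta+\sqrt\eps)\,\|V_f\|_2\le3\theta\,t_f,\qquad\eps\le4\theta\,t_f.
\end{equation}
By Jensen's inequality, adding the $N-nk$ unused centered terms can only increase an expected supremum. Hence the process $R_f=|P_kV_f|$ satisfies, with $A=1$, the premise of the following implication, which holds for any $R_f\ge0$:
\begin{equation}\label{eq:peel}
\E\sup_{f\in\F(\delta)}R_f\le\frac{2A\sqrt n\,\omega(\delta)}{\Delta\sqrt N}\ \text{ for all }\delta>0
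\qquad\Longrightarrow\qquad
\E\sup_{f\in\F}\frac{R_f}{t_f}\le8A\theta.
\end{equation}
To prove it, sum over the shells $2^{m-1}r<d_f\le2^mr$, $m\ge0$, on which $t_f\ge2^mr\sqrt n/(4\Delta)$.

Each of Steps 1--3 applies Lemma \ref{lem:conc} once, and we work on the intersection of the three events. Note that $k^{-1/2}\le\sqrt\eps$, because $s\ge1$.

\medskip\noindent\textbf{Step 1: most blocks are good.}
Let $a_f:=\max(1,t_f/3)$ and $\mathcal W:=\{W_*\}\cup\{W_f/a_f:f\in\F\}$. By \eqref{eq:peel},
\[
\E\sup_{W\in\mathcal W}|P_kW|\le\E|P_kW_*|+3\,\E\sup_{f\in\F}\frac{|P_kV_f|}{t_f}\le\sqrt\eps+24\theta.
\]
Take an $8$-Lipschitz function $\chi$ with $I\{|x|\le3/4\}\le\chi(x)\le I\{|x|\le7/8\}$. Lemma \ref{lem:conc} with $b=v=1$, Lemma \ref{lem:contr} with $U=0$, and Lemma \ref{lem:clt} give, for $c$ small,
\begin{equation}\label{eq:majority}
Q\,I\{|W|\le7/8\}\ge Q\chi(W)\ge0.54-C(\sqrt\eps+\theta)>\tfrac12\qquad\text{for all }W\in\mathcal W.
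\end{equation}
Since $\psi'\ge0$ everywhere and $\psi'=1$ on $[-1,1]$, it follows that
\begin{equation}\label{eq:slope}
\Psi_f'\le-\tfrac12\ \text{ on }[-\tfrac18,\tfrac18]\qquad\text{whenever }f=f_*\text{ or }t_f\le3.
\end{equation}

\medskip\noindent\textbf{Step 2: the root $z_*$ is small.}
Lemma \ref{lem:conc} for the single function $\psi(W_*)$ gives $|\Psi_*(0)|\le|\E\psi(W_*)|+C\sqrt\eps$. By Lemma \ref{lem:clt}, this is at most $1/32$ for $c$ small. By \eqref{eq:slope}, $\Psi_*$ then changes sign inside $(-1/8,1/8)$, and $|z_*|\le2|\Psi_*(0)|$. Using also Lemma \ref{lem:flip}, we get
\begin{equation}\label{eq:root}
|z_*|\le\tfrac1{16}\qquad\text{and}\qquad|z_*|\le CK(\beta+\sqrt\eps).
\end{equation}

\medskip\noindent\textbf{Step 3: every score is small at $z_*$.}
For $|z|\le1$, let
\[
h_{f,z}:=\psi(W_f-z)-\psi(W_*-z),\qquad g_{f,z}:=\psi'(W_f-z)-\psi'(W_*-z),
\]
so that $h_{f,z}=h_{f,0}-\int_0^zg_{f,u}\,du$. This identity controls both the mean and the fluctuations of $h_{f,z}$. For the mean, Lemma \ref{lem:flip} and $|g_{f,u}|\le K|V_f|$ give
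\begin{equation}\label{eq:mean}
|\E h_{f,z}|\le K(5\beta+|z|)\,\|V_f\|_2.
\end{equation}
For the fluctuations,
\[
\sup_{|z|\le1}|(P_k-\E)h_{f,z}|\le R_f:=|(P_k-\E)h_{f,0}|+\int_{-1}^1|(P_k-\E)g_{f,u}|\,du.
\]
Apply Lemma \ref{lem:contr} to $h_{f,0}$ with $\phi=\psi$ and $U=W_*$, and to $g_{f,u}$, for each fixed $u$, with $\phi=\psi'$ and $U=W_*-u$. This shows that $R_f$ satisfies the premise of \eqref{eq:peel} with $A=8+16K$.

Now apply Lemma \ref{lem:conc} to the class $\{h_{f,z}/t_f:f\in\F,\ |z|\le1\}$. Since $|h_{f,z}|\le\min(4,|V_f|)$, by \eqref{eq:units} we may take $b$ and $v$ with $b\eps\le16\theta$ and $v\sqrt\eps\le3\theta$. We obtain
\begin{equation}\label{eq:fluct}
|Qh_{f,z}-\E h_{f,z}|\le CK\theta\,t_f\qquad\text{for all }f\in\F\text{ and }|z|\le1.
\end{equation}
Both \eqref{eq:mean} and \eqref{eq:fluct} hold for all $|z|\le1$, so we may substitute $z=z_*$. At this point $Qh_{f,z_*}=\Psi_f(z_*)-\Psi_*(z_*)=\Psi_f(z_*)$. Hence, by \eqref{eq:root} and \eqref{eq:units}, for $c$ small,
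\begin{equation}\label{eq:score}
|\Psi_f(z_*)|\le CK^2\theta\,t_f<\frac{t_f}{96}\qquad\text{for all }f\in\F.
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
If $t_f\le3$, then $z_*$ and $z_*-t_f/48$ lie in $[-1/8,1/8]$. By \eqref{eq:slope} and \eqref{eq:score},
\[
\Psi_f(z_*-t_f)\ge\Psi_f(z_*-t_f/48)\ge\Psi_f(z_*)+t_f/96>0.
\]
If $t_f>3$, then by \eqref{eq:majority} more than half of the blocks satisfy $|W_f|\le7t_f/24$. On these blocks $W_f-z_*+t_f\ge17t_f/24-1/16>2$, so each contributes $\psi(2)$ to the score. Every other block contributes at least $-\psi(2)$, and again $\Psi_f(z_*-t_f)>0$. The same argument with the signs reversed gives $\Psi_f(z_*+t_f)<0$ in both cases. This proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem \ref{th:main}.}\label{sec:deduce}

Let $r$ be the right-hand side of \eqref{eq:main}. We have $r\ge\bar\delta$ and $\widetilde\omega(2^mr)\le2^{m\gamma}\widetilde\omega(r)$. Since $r_0\le\min(r,\delta_B)$, Assumption \ref{ass:bern} gives $\nu(\delta)/\delta\le D/\sqrt{r_0}$ for $\delta\ge r$. Therefore
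\[
\theta(r)\le\frac1{7C_1(1-2^{\gamma-1})}+\frac2{\sqrt{C(\rho)}}+\frac1{C(\rho)}\le\frac c{K^2}
\]
when $C_1$ and $C(\rho)$ are large enough. As $\hL(\widehat f)\le\hL(f_*)$, inequality \eqref{eq:iso} gives $\cE(\widehat f)\le\frac12\max(\cE(\widehat f),r)$. This proves \eqref{eq:main}. Inequalities \eqref{eq:MM1} and \eqref{eq:MM2} follow from \eqref{eq:beta} and $\mathfrak B\ge1$.\qed

\medskip
It remains to compare the hypotheses. Besides $M_\Delta\ge1$, Theorems 3.2 and 3.3 of \cite{MM} require that a sum of nonnegative terms be at most a small absolute constant $c'$. Among these terms are $(s+\cO)/k$ and $\sup_fG_f(n,\Delta)$. The definition of the latter can be written as
\[
G_f(n,\Delta)=C_0\int_0^\infty\E\min\Big(\frac{Y_f^2}{u_t^2},\frac{|Y_f|^3}{\sqrt n\,u_t^3}\Big)dt,\qquad u_t:=\|Y_f\|_2+\Delta\big(\tfrac12+t\big),
\]
with an absolute constant $C_0$. For $t\le1/2$ we have $u_t\le2\Delta$. With $\xi:=Y_f/(\Delta\sqrt n)$, this gives
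\[
G_f(n,\Delta)\ge\frac{C_0}{16}\,n\,\E\min(\xi^2,|\xi|^3)\ge\frac{C_0}{16}\,n\,\E q(\xi)^2.
\]
Thus $\beta^2\le16c'/C_0$, and \eqref{eq:hyp} holds for $s\ge1$ when $c'$ is small enough.

\appendix

\section{Remaining proofs.}\label{app:proofs}

Each $W_f$ is a sum of $n$ i.i.d. centered variables $\xi_i$ with $n\E\xi_1^2\le1$ and $n\E q(\xi_1)^2\le\beta^2$.

\subsection{Proof of Lemma \ref{lem:clt}.}

If the lemma were false, there would be a sequence of counterexamples with $\beta\to0$, along which $n$, the law of $\xi_1$ and $\psi$ may all vary. Passing to a subsequence, we may assume that $n\E\xi_1^2\to v\in[0,1]$. For $0<u\le1$,
\[
n\,\E\,\xi_1^2I\{|\xi_1|>u\}\le\beta^2/u^2\to0.
\]
By Lindeberg's central limit theorem, or Chebyshev's inequality if $v=0$, the sums converge in law to $Z\sim N(0,v)$. Hence $\Pr(|W_f|\le3/4)\to\Pr(|Z|\le3/4)>0.546$. Weak convergence is uniform over $1$-Lipschitz test functions bounded by $2$ \cite[Theorem 11.3.3]{Du}, and $\E\psi(Z)=0$ since $\psi$ is odd. So $\E\psi(W_f)\to0$. Both claims thus hold far along the sequence, a contradiction.\qed

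\subsection{Proof of Lemma \ref{lem:flip}.}

Let $(W,W')$ be either $(W_f,W_*)$ or $(W_*,0)$, with summands $(\xi_i,\xi_i')$. Put $V:=W-W'$ and $\phi:=\psi'$. Then
\[
\E\psi(W)-\E\psi(W')=\int_0^1\E\,V\phi(W'+\alpha V)\,d\alpha.
\]
Fix $\alpha$ and let $T:=W'+\alpha V$. It suffices to show that $|\E V\phi(T)|\le5K\beta\|V\|_2$. Write $V=\sum_i\eta_i$ and $T=\sum_i\zeta_i$, where $\eta_i:=\xi_i-\xi_i'$ and $\zeta_i:=\alpha\xi_i+(1-\alpha)\xi_i'$. Since $q(\zeta_i)\le\max(q(\xi_i),q(\xi_i'))$,
\[
\|\eta_i\|_2=\frac{\|V\|_2}{\sqrt n},\qquad\|\zeta_i\|_2\le\frac1{\sqrt n},\qquad\|q(\zeta_i)\|_2\le\frac{\sqrt2\,\beta}{\sqrt n}.
\]

Reverse the signs of the pairs $(\eta_i,\zeta_i)$ one at a time. As $\phi$ is even, after $n$ steps $\E V\phi(T)$ has turned into its negative. At a given step, let $(\eta,\zeta)$ be the pair being reversed and let $(V_0,T_0)$ be the signed sum of the other pairs. The two are independent, and $\|V_0\|_2\le\|V\|_2$. By Taylor's formula,
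\[
(V_0+\eta)\,\phi(T_0+\zeta)=V_0\Big(\phi(T_0)+\phi'(T_0)\zeta+\tfrac12\phi''(T_0)\zeta^2\Big)+\eta\big(\phi(T_0)+\phi'(T_0)\zeta\big)+R,
\]
where, because $\phi',\phi'',\phi'''$ are bounded by $K$,
\[
|R|\le K|V_0|\min(|\zeta|^3,\zeta^2)+K|\eta|\min(\zeta^2,2|\zeta|)\le K\big(|V_0||\zeta|+2|\eta|\big)\,q(\zeta).
\]
The terms linear in $(\eta,\zeta)$ have mean zero, and the terms of degree $0$ and $2$ are unchanged by the reversal. So only the remainder matters. By independence and the Cauchy--Schwarz inequality, $\E|R|\le3\sqrt2\,K\beta\|V\|_2/n$, both before and after the reversal. Summing over the $n$ steps gives $2|\E V\phi(T)|\le6\sqrt2\,K\beta\|V\|_2$, and $3\sqrt2<5$.\qed

\section{Further remarks on the hypotheses.}\label{app:conv}

\subsection{A proviso on $\delta_B$ is necessary.}

Let $X$ be a random sign, $\cO=0$, $n=1$, $k=N$ and $\Delta=N^{1/3}$. Let $\F=\{f_*,f_1\}$, with losses $2+X$ and $2+a-X$. We may take $\widetilde\omega\equiv2$, so that $\bar\delta=14C_1/\sqrt N$. Put $a:=\bar\delta+N^{-1/2}$. Assumption \ref{ass:bern} holds with $D=1$ if $\delta_B$ is small enough. For fixed $s$ and large $N$, the other hypotheses hold as well, and the right-hand side of \eqref{eq:MM1} is $\bar\delta+O(N^{-2/3})<a$. But $\hL$ is the sample mean here, so $\Pr(\widehat f=f_1)\to\Pr(Z>7C_1+1/2)$ for a standard normal $Z$. This limit exceeds $10e^{-s}$ when $s$ is large.

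\subsection{Removing the dependence on $\gamma$.}

Suppose that $\delta_B=\infty$, and retain the global complexity condition of \cite{MM} in the form
\[
\frac1{\Delta\sqrt{kN}}\,\E\sup_{f\in\F}\Big|\sum_{i=1}^N\big(\ell(f(X_i))-\cL(f)\big)\Big|\le c.
\]
Then Theorem \ref{th:main} holds, with probability at least $1-4e^{-s}$, for a constant $C_1$ that depends only on $\rho$. To see this, replace the sum in \eqref{eq:theta} by $\widetilde\omega(r)/(r\sqrt N)$ and the supremum by $D/\sqrt r$. The sum was used only through \eqref{eq:peel}, in Steps 1 and 3.

In Step 1, the displayed condition gives $\E\sup_{W\in\mathcal W}|P_kW|\le\sqrt2\,c$ directly. In Step 3, apply Lemma \ref{lem:conc} to each shell $2^{m-1}r<d_f\le2^mr$ separately, with $2^ms$ in place of $s$. On that shell the expected supremum is at most $CK\theta$, and we may take $b\eps\le C2^{-m}\theta$ and $v\sqrt\eps\le C2^{-m/2}\theta$, while the parameter $\eps$ of the lemma is multiplied by at most $2^m$. So \eqref{eq:fluct} holds outside an event of probability at most $\sum_{m\ge0}e^{-2^ms}\le2e^{-s}$. The rest of the proof is unchanged.

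\end{document}
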